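# Existence of Q-Subgradients of Strictly Quasiconvex Functions

Claude

*Autonomous unpublished manuscript*

We prove existence theorems for the Q-subdifferential of Martínez-Legaz and Sach without differentiability assumptions. A strictly quasiconvex function satisfying a local weak compactness and Kadec condition (in $\mathbb R^n$, merely lower semicontinuity) is densely Q-subdifferentiable. Moreover, each of its Fréchet subgradients that is a Greenberg-Pierskalla subgradient is a limit of Q-subgradients. In Hilbert space, for strictly quasiconvex functions with closed bounded sublevel sets, we obtain density and a mean value inequality wherever the function is locally Lipschitz, with no Kadec condition; continuity is not enough. We also determine the convex sets on which dense Q-subdifferentiability implies quasiconvexity for lower semicontinuous functions satisfying a weakened solidity condition.

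*Keywords:* Q-subdifferential, strict quasiconvexity, mean value inequality, stable convex set

*2020 Mathematics Subject Classification:* Primary 26B25, Secondary 49J52

## 1. Introduction

Martínez-Legaz and Sach [10] introduced the Q-subdifferential $\partial^Qf$, which lies inside both the Fréchet subdifferential $\partial^Ff$ and the subdifferential $\partial^{GP}f$ of Greenberg and Pierskalla [7]. They proved that a lower semicontinuous (l.s.c.) function on a convex set, with solid sublevel sets, is quasiconvex if $\partial^Qf$ is nonempty on a dense subset [10, Theorem 3.8]. Their result in the opposite direction, [10, Theorem 3.2(ii)], rests on a theorem of Crouzeix [5]. It concerns strictly quasiconvex functions on $\mathbb R^n$ and requires a directional derivative that is continuous at the point considered.

Daniilidis, Hadjisavvas and Martínez-Legaz [6] identified the need for such strong assumptions as the main drawback of $\partial^Q$. They obtained density and mean value theorems for a larger subdifferential instead. The differentiability theorems of Preiss [12] and Rabier [13] do not remove the drawback, since even a nonzero gradient of a quasiconvex function need not be a Q-subgradient.

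Our purpose is to obtain such theorems for $\partial^Q$ itself, for strictly quasiconvex functions, in finite and infinite dimensions.

* Theorem 3.1 assumes a local weak compactness and Kadec condition (K), which in $\mathbb R^n$ is just lower semicontinuity. It shows that $\partial^Qf$ has dense domain and that its graph is norm dense in the graph of $\partial^Ff\cap\partial^{GP}f$. It is an analogue of the Brøndsted-Rockafellar theorem [3], and it extends [10, Theorem 3.2(ii)].
* Theorem 3.4 dispenses with (K) in Hilbert space. If the sublevel sets are closed and bounded, $\partial^Qf$ satisfies a mean value inequality of Zagrodny's type [15] near any segment around which $f$ is Lipschitz. Proposition 3.5 shows that continuity would not suffice.

Both results come from letting the supporting functional of a sublevel set move with the level. In Theorem 3.4 it follows a gradient flow, which keeps the point of support close in norm to the given segment.

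We also extend [10, Theorem 3.8] to sets without interior points and identify exactly the sets on which this extension holds (Theorem 4.2). Together with the existence theorems, it turns the sufficient condition of [10] into a characterization of quasiconvexity, for functions that satisfy our hypotheses and are constant on no segment.

Section 2 relates Q-subgradients to support functions. Section 3 contains the existence theorems, and Section 4 the criteria for quasiconvexity.

## 2. Q-subgradients and support functions

Let $X$ be a real normed space and let $f:X\to\mathbb R\cup\{+\infty\}$ have nonempty domain $C$. Functions given on $C$ are extended by $+\infty$. We call $f$ *strictly quasiconvex* if $f((1-s)x+sy)<\max\{f(x),f(y)\}$ for all distinct $x,y\in C$ and $s\in(0,1)$. For $p\in X^*$ and $\lambda\in\mathbb R$ put
$$S_\lambda=\{x: f(x)\le\lambda\},\qquad \sigma(p,\lambda)=\sup_{x\in S_\lambda}\langle p,x\rangle,\qquad F(p,\lambda)=\{x\in S_\lambda:\langle p,x\rangle=\sigma(p,\lambda)\},$$
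with $\sup\emptyset=-\infty$.

**Definition 2.1** ([10])**.** Let $x_0\in C$. The set $\partial^Qf(x_0)$ consists of those $x^*\in X^*$ for which there is a non-decreasing $\varphi:\mathbb R\to[-\infty,+\infty]$ with $\varphi(0)=0$, $\varphi'(0)=1$ and
$$f(x)\ge f(x_0)+\varphi(\langle x^*,x-x_0\rangle)\qquad\forall x\in X.\tag{2.1}$$

Recall that $x^*\in\partial^Ff(x_0)$ means $f(x)\ge f(x_0)+\langle x^*,x-x_0\rangle+o(\|x-x_0\|)$, and that $x^*\in\partial^{GP}f(x_0)$ means $\langle x^*,x-x_0\rangle<0$ whenever $f(x)<f(x_0)$. Clearly $\partial^Qf\subset\partial^Ff\cap\partial^{GP}f$, and $0\in\partial^Qf(x_0)$ exactly when $x_0$ minimizes $f$.

Our first statement is a dual form of [10, Proposition 2.3].

**Proposition 2.2.** *One has $x^*\in\partial^Qf(x_0)$ if and only if*
$$\sigma(x^*,f(x_0)+t)\le\langle x^*,x_0\rangle+t+o(t)\qquad(t\to0).\tag{2.2}$$
*Consequently, if $\bar x\in S_{\bar\lambda}$, $v>0$ and $\sigma(p,\bar\lambda+t)\le\langle p,\bar x\rangle+vt+o(t)$, then $f(\bar x)=\bar\lambda$ and $p/v\in\partial^Qf(\bar x)$.*

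**Proof.** Fix $\varepsilon\in(0,1)$. If (2.1) holds, then $\varphi(t+\varepsilon|t|)>t$ for small $t\ne0$. Hence $\langle x^*,x-x_0\rangle<t+\varepsilon|t|$ on $S_{f(x_0)+t}$. This gives (2.2), the case $t=0$ following by monotonicity in $t$.

Conversely, assume (2.2) and put
$$\varphi(s)=\min\big\{s,\ \inf\{f(x)-f(x_0):\langle x^*,x-x_0\rangle\ge s\}\big\}.$$
This function is non-decreasing and satisfies (2.1). For small $s\neq0$ and $t=s-\varepsilon|s|$, (2.2) gives $\sigma(x^*,f(x_0)+t)<\langle x^*,x_0\rangle+s$. Thus $s-\varepsilon|s|\le\varphi(s)\le s$, whence $\varphi(0)=0$ and $\varphi'(0)=1$.

In the last assertion, the hypothesis shows that $\bar x\notin S_{\bar\lambda+t}$ for small $t<0$. So $f(\bar x)=\bar\lambda$, and (2.2) holds for $p/v$. □

**Lemma 2.3.** *Let $f$ be strictly quasiconvex with weakly compact sublevel sets, and let $m=\min f$.*

(i) *The points where $f<\lambda$ are dense in $S_\lambda$ if $\lambda>m$. They are dense in $F(p,\lambda)$ if this set has more than one point.*

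(ii) *The function $\sigma$ is continuous on $X^*\times[m,\infty)$. If $(p_k,\lambda_k)\to(p,\lambda)$ in this set and $x_k\in F(p_k,\lambda_k)$, then a subsequence of $(x_k)$ converges weakly to a point of $F(p,\lambda)$.*

**Proof.** For (i), join the given point by a segment to the minimizer of $f$, respectively to another point of $F(p,\lambda)$.

For (ii), the Eberlein-Šmulian theorem gives a subsequence $x_k\rightharpoonup x\in\bigcap_{\eta>0}S_{\lambda+\eta}=S_\lambda$. Along it, $\sigma(p_k,\lambda_k)\to\langle p,x\rangle$. The points $y\in S_\lambda$ that belong to $S_{\lambda_k}$ for all large $k$ are dense in $S_\lambda$: this follows from (i) if $\lambda>m$ and is trivial if $\lambda=m$. Each such $y$ satisfies $\langle p,y\rangle\le\langle p,x\rangle$, so $x\in F(p,\lambda)$. The argument applies to every subsequence, so $\sigma$ is continuous. □

The next result allows the functional in Proposition 2.2 to depend on the level.

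**Proposition 2.4.** *Let $f$ be as in Lemma 2.3 and let $\bar\lambda>m$. Let $p(\cdot)$ be a curve in $X^*$, norm differentiable at $\bar\lambda$, with $F(p(\bar\lambda),\bar\lambda)=\{\bar x\}$. If $v>0$ and*
$$\sigma(p(\bar\lambda+t),\bar\lambda+t)\le\langle p(\bar\lambda+t),\bar x\rangle+vt+o(t),\tag{2.3}$$
*then $f(\bar x)=\bar\lambda$ and $p(\bar\lambda)/v\in\partial^Qf(\bar x)$.*

**Proof.** Put $\bar p=p(\bar\lambda)$ and choose $y_t\in F(\bar p,\bar\lambda+t)$. By Lemma 2.3, $y_t$ stays bounded and $y_t\rightharpoonup\bar x$ as $t\to0$. By (2.3),
$$\sigma(\bar p,\bar\lambda+t)=\langle\bar p,y_t\rangle\le\langle\bar p,\bar x\rangle+vt+\langle p(\bar\lambda+t)-\bar p,\ \bar x-y_t\rangle+o(t).$$
The last pairing equals $t\langle p'(\bar\lambda),\bar x-y_t\rangle+o(t)=o(t)$. Apply Proposition 2.2. □

The following condition is modelled on the strong rotundity of convex functions studied by Borwein and Lewis [1].

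**Definition 2.5.** We say that $f$ satisfies (K) at $x_0\in C$ if there is a closed ball $B$ centered at $x_0$ such that all the sets $S_\lambda\cap B$ are weakly compact and, for $x_k,x\in B\cap C$,
$$x_k\rightharpoonup x,\quad f(x_k)\to f(x)\quad\Longrightarrow\quad\|x_k-x\|\to0.\tag{2.4}$$

Every l.s.c. function on $\mathbb R^n$ satisfies (K). In a reflexive space, the compactness requirement holds for every l.s.c. quasiconvex function. If such a function is strongly quasiconvex, then (2.4) holds too, by weak lower semicontinuity along $(x+x_k)/2$.

We write $f_B$ for the function equal to $f$ on $B$ and to $+\infty$ elsewhere.

**Lemma 2.6.** *Let $f$ be strictly quasiconvex and satisfy (K) at $x_0$. Let $B$ be any closed ball with $x_0$ in its interior, and let $x^*\in\partial^{GP}f_B(x_0)$.*

(i) *For each $\varepsilon>0$ there is $\delta>0$ such that $f(x)\le f(x_0)+\delta$ and $\langle x^*,x-x_0\rangle\ge-\delta$ imply $\|x-x_0\|<\varepsilon$.*

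(ii) *If $x^*\in\partial^Qf_B(x_0)$, then $x^*\in\partial^Qf(x_0)$.*

**Proof.** (i) We may assume that the closed $\varepsilon$-ball about $x_0$ lies in $B$ and in the ball of Definition 2.5. Suppose that $x_k$ violates the assertion for $\delta=1/k$. Moving $x_k$ towards $x_0$, we may assume $\|x_k-x_0\|=\varepsilon$. A subsequence converges weakly to some $z\in B$ with $f(z)\le f(x_0)$ and $\langle x^*,z-x_0\rangle\ge0$.

If $z\ne x_0$, the midpoint of $[x_0,z]$ contradicts $x^*\in\partial^{GP}f_B(x_0)$. If $z=x_0$, weak lower semicontinuity gives $f(x_k)\to f(x_0)$ along the subsequence, contradicting (2.4).

(ii) Take $\varepsilon,\delta$ as above. For $|t|\le\delta$, the points of $S_{f(x_0)+t}\setminus B$ satisfy $\langle x^*,x-x_0\rangle<-\delta\le t$. So (2.2) passes from $f_B$ to $f$. □

## 3. Existence of Q-subgradients

**Theorem 3.1.** *Let $f$ be strictly quasiconvex and satisfy (K) at $x_0\in C$, and let $\varepsilon>0$.*

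(i) *There are $\bar x\in C$ and $\bar x^*\in\partial^Qf(\bar x)$ with $\|\bar x-x_0\|<\varepsilon$ and $|f(\bar x)-f(x_0)|<\varepsilon$.*

(ii) *If $x^*\in\partial^Ff(x_0)\cap\partial^{GP}f(x_0)$, one can require in addition that $\|\bar x^*-x^*\|<\varepsilon$.*

(iii) *Let $x^*\in\partial^{GP}f(x_0)$. Suppose that $f$ is finite near $x_0$ and that, for some $d\in X$,*
$$\lim_{x\to x_0,\ s\to0}\frac{f(x+sd)-f(x)}{s}=\langle x^*,d\rangle>0.$$
*Then $x^*\in\partial^Qf(x_0)$.*

**Proof.** Assume $x_0=0$ and $f(0)=0$. Take a ball $B$ as in Definition 2.5, of radius at most $1$, and assume that $\varepsilon$ is less than its radius. Condition (K) holds at each point of $C\cap\operatorname{int}B$, so Lemma 2.6(ii) allows us to replace $f$ by $f_B$. The sublevel sets are then weakly compact subsets of the unit ball, and $m=\min f\le0$.

(i) We first adapt the classical argument that an extreme point of weak-to-norm continuity is a denting point (cf. [9]). Choose $\rho\in(0,\varepsilon)$ such that $f(x)>-\varepsilon$ for $\|x\|<\rho$. Let $E$ be the weak closure of
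$$\{(x,\lambda): f(x)\le\lambda,\ 0\le\lambda\le1,\ \|x\|\ge\rho\}.$$
This set is relatively weakly compact, so each point of $E$ is the weak limit of a sequence from it. Hence (2.4) gives $(0,0)\notin E$.

The set $A=\{x:(x,0)\in E\}$ is thus a weakly compact subset of $S_0\setminus\{0\}$. By strict quasiconvexity $0$ is an extreme point of $S_0$, so Milman's theorem gives $0\notin\overline{\operatorname{co}}\,A$. Choose $p\in X^*$ with $\langle p,x\rangle<-1$ on $A$. By compactness of $E$ there is $\beta\in(0,\varepsilon)$ such that
$$x\in S_\beta,\quad\langle p,x\rangle\ge-1\quad\Longrightarrow\quad\|x\|<\rho.\tag{3.1}$$

Take $N>0$ with $\sigma(p,\beta)-e^{N\beta}<-1$. The function $\sigma(p,\lambda)-e^{N\lambda}$ is at least $-1$ at $\lambda=0$. It therefore attains its maximum on $[m,\beta]$ at some $\bar\lambda<\beta$, and $\sigma(p,\bar\lambda)>-1$. Let $\bar x\in F(p,\bar\lambda)$. Since $\sigma(p,\lambda)=-\infty$ for $\lambda<m$, Proposition 2.2 applies with $v=Ne^{N\bar\lambda}$. It gives $f(\bar x)=\bar\lambda<\varepsilon$ and $p/v\in\partial^Qf(\bar x)$. By (3.1), $\|\bar x\|<\rho$, so also $f(\bar x)>-\varepsilon$.

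(ii) Let $\delta$ correspond to $\varepsilon$ in Lemma 2.6(i). Fix $r>0$ with
$$r<\min\{1,\delta/3\},\qquad r(1+\|x^*\|)/(1-r)<\varepsilon,$$
and let $D$ be the closed ball of radius $r$ about $x^*$. If $p\in D$ and $x\in F(p,\lambda)$, then $\langle x^*,x\rangle\ge\sigma(x^*,\lambda)-2r$. Since $\sigma$ is continuous and $\sigma(x^*,0)\ge0$, there is $\ell\in(0,\varepsilon)$ such that $\|x\|<\varepsilon$ whenever $x\in F(p,\lambda)$, $p\in D$ and $|\lambda|\le\ell$.

It therefore suffices to find $\bar p\in D$, $\bar\lambda\in[-\ell,\ell]$, $\bar x\in F(\bar p,\bar\lambda)$ and $v\in[1-r,1+r]$ such that $f(\bar x)=\bar\lambda$ and $\bar p/v\in\partial^Qf(\bar x)$.

After decreasing $\ell$, we have
$$\langle x^*,x\rangle-r\|x\|\le\lambda\qquad(x\in S_\lambda,\ |\lambda|\le\ell).$$
Indeed, on a neighbourhood of $0$ this follows from $x^*\in\partial^Ff(0)$, and outside that neighbourhood it follows from Lemma 2.6(i). The Hahn-Banach sandwich theorem now provides, for each $\lambda\in[-\ell,\ell]$ with $\lambda\ge m$, a functional $p_\lambda\in D$ with
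$$\sigma(p_\lambda,\lambda)\le\lambda\le\sigma(p_\lambda,0)+\lambda.\tag{3.2}$$

If $m=0$, the maximum of $\sigma(p_\ell,\lambda)-(1+r)\lambda$ on $[0,\ell]$ is attained at some $\bar\lambda<\ell$, and Proposition 2.2 finishes the proof.

Let $m<0$, and take $\ell<-m$. By (3.2) and continuity there is $\eta\in(0,\ell)$ with
$$\begin{aligned}\sigma(p_{-\ell},-\eta)-\sigma(p_{-\ell},-\ell)&>(1-r)(\ell-\eta),\\ \sigma(p_\ell,\ell)-\sigma(p_\ell,\eta)&<(1+r)(\ell-\eta).\end{aligned}\tag{3.3}$$
Let $\theta$ be a non-decreasing $C^1$ function equal to $0$ on $(-\infty,-\eta]$ and to $1$ on $[\eta,\infty)$. With $q=p_\ell-p_{-\ell}$, put
$$p(\lambda)=p_{-\ell}+\theta(\lambda)q,\qquad v(\lambda)=1-r+2r\theta(\lambda),\qquad \xi(\lambda)=\min_{x\in F(p(\lambda),\lambda)}\langle q,x\rangle .$$
By Lemma 2.3, $\xi$ is bounded and l.s.c. on $[-\ell,\ell]$, and it is continuous wherever $F(p(\lambda),\lambda)$ is a singleton. Define
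$$G(\lambda)=\sigma(p(\lambda),\lambda)-\int_0^\lambda\big(v(s)+\theta'(s)\xi(s)\big)\,ds.$$
By (3.3), $G(-\eta)>G(-\ell)$ and $G(\eta)>G(\ell)$. Hence $G$ attains its maximum on $[-\ell,\ell]$ at an interior point $\bar\lambda$.

We claim that $\bar F=F(p(\bar\lambda),\bar\lambda)$ is a singleton. Otherwise Lemma 2.3(i) gives $y\in\bar F$ with $f(y)<\bar\lambda$ and
$$c:=v(\bar\lambda)-\theta'(\bar\lambda)\big(\langle q,y\rangle-\xi(\bar\lambda)\big)>0.$$
For small $t>0$ we have $y\in S_{\bar\lambda-t}$, and so
$$\sigma(p(\bar\lambda-t),\bar\lambda-t)\ge\sigma(p(\bar\lambda),\bar\lambda)-t\theta'(\bar\lambda)\langle q,y\rangle+o(t).$$
As $\xi$ is l.s.c. and $\theta'\ge0$, it follows that $G(\bar\lambda-t)\ge G(\bar\lambda)+ct+o(t)$. This contradicts maximality.

Thus $\bar F=\{\bar x\}$, and the integral in $G$ has derivative $v(\bar\lambda)+\langle p'(\bar\lambda),\bar x\rangle$ at $\bar\lambda$. The inequality $G(\bar\lambda+t)\le G(\bar\lambda)$ then yields (2.3) with $v=v(\bar\lambda)$. Proposition 2.4 completes the proof of (ii).

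(iii) Normalize $d$ so that $\langle x^*,d\rangle=1$. Fix $\eta\in(0,1)$ and put $s=t+\eta|t|$. Suppose that, along a sequence of nonzero $t\to0$, there are points $x_t\in S_t$ with $\langle x^*,x_t\rangle\ge s$. By Lemma 2.6(i), $x_t\to0$. Hence eventually
$$f(x_t-sd)\le t-s+o(t)<0,$$
while $\langle x^*,x_t-sd\rangle\ge0$. This contradicts $x^*\in\partial^{GP}f(0)$, so (2.2) holds. □

**Remark 3.2.** For functions not taking the value $-\infty$, part (iii) contains [10, Theorem 3.2(ii)]. Under the hypotheses of that result, (K) follows from continuity near $x_0$, and $x^*\in\partial^{GP}f(x_0)$ by [10, Theorem 3.2(i)]. The limit in (iii) exists because the difference quotients of a continuous function lie between the bounds of its Dini derivative.

By [10, Theorem 3.2(i)] again, part (ii) applies to every nonzero Fréchet subgradient when $f$ is in addition upper semicontinuous at the points of $C$.

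We now remove condition (K) in Hilbert space, which we identify with its dual. We need a time-dependent gradient flow, constructed by the standard Yosida approximation argument (see Brezis [2]).

**Lemma 3.3.** *Let $X$ be a Hilbert space and let $f$ be as in Lemma 2.3. Let $m\le\alpha<\beta$, $L>0$, $p_\beta\in X$, and let $w:[\alpha,\beta]\to X$ be continuous. There is a Lipschitz curve $p:[\alpha,\beta]\to X$ such that $p(\beta)=p_\beta$ and*
$$w(\lambda)+p'(\lambda)/L\in F(p(\lambda),\lambda)\qquad\text{for almost every }\lambda.\tag{3.4}$$

**Proof.** Let $R$ bound the norm on $S_\beta$, and let $P_\lambda$ be the metric projection onto $S_\lambda$. Each $P_\lambda$ is nonexpansive. Moreover, $P_\lambda z$ is continuous in $\lambda\geq m$. Indeed, if $\lambda_k\to\lambda$, the weak cluster points of $P_{\lambda_k}z$ lie in $S_\lambda$, and $\limsup\|z-P_{\lambda_k}z\|\le\|z-P_\lambda z\|$ by Lemma 2.3(i). This gives weak, and then norm, convergence to $P_\lambda z$.

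For $\eta>0$, the Cauchy-Lipschitz theorem therefore gives a solution on $[\alpha,\beta]$ of
$$p_\eta'=L(x_\eta-w),\qquad x_\eta(\lambda)=P_\lambda(p_\eta(\lambda)/\eta),\qquad p_\eta(\beta)=p_\beta .$$
We have $x_\eta\in F(p_\eta-\eta x_\eta,\lambda)$. Since $F(\cdot,\lambda)$ is monotone,
$$\frac{d}{d\lambda}\|p_\eta-p_\zeta\|^2\ge2L\langle\eta x_\eta-\zeta x_\zeta,\ x_\eta-x_\zeta\rangle\ge-4LR^2(\eta+\zeta).$$
Integration from $\lambda$ to $\beta$ shows that $p_\eta$ converges uniformly to some $p$ as $\eta\to0$. Along a sequence, $x_\eta\rightharpoonup x$ in $L^2(\alpha,\beta;X)$. Then
$$p(\lambda)=p_\beta-L\int_\lambda^\beta(x(s)-w(s))\,ds,$$
and $x(\lambda)\in S_\lambda$ almost everywhere by Mazur's lemma.

Finally, $\sigma(p_\eta,\lambda)-\langle p_\eta,x_\eta\rangle\le\eta R^2$. Integrating and passing to the limit, we find that the nonnegative function $\sigma(p(\lambda),\lambda)-\langle p(\lambda),x(\lambda)\rangle$ has integral zero. This proves (3.4). □

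**Theorem 3.4.** *Let $X$ be a Hilbert space and let $f$ be strictly quasiconvex with closed bounded sublevel sets. Suppose that $f$ is Lipschitz on a neighbourhood of a segment $[a,b]$ and that $f(a)<f(b)$. Then for every $\varepsilon>0$ there are $\bar x\in C$ and $\bar x^*\in\partial^Qf(\bar x)$ such that*
$$\operatorname{dist}(\bar x,[a,b])<\varepsilon,\qquad\langle\bar x^*,b-a\rangle\ge f(b)-f(a).$$
*In particular, $\partial^Qf$ is nonempty on a norm dense subset of every open set on which $f$ is locally Lipschitz.*

**Proof.** We may assume that $f$ is $M$-Lipschitz on $W=\{x:\operatorname{dist}(x,[a,b])<\varepsilon\}$. Put $\kappa=f(b)-f(a)$, let $R$ bound the norm on $S_{f(b)}\supset[a,b]$, and fix $L$ with
$$L\varepsilon^2>2\|b-a\|/\kappa .$$

Divide $[a,b]$ into $N$ equal segments. For one of them, $[a',b']$, the values $\alpha=f(a')$ and $\beta=f(b')$ satisfy $\kappa/N\le\beta-\alpha\le M\|b-a\|/N$. Take $N$ so large that $2LR(\beta-\alpha)\le1/2$. Put
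$$d=\frac{b'-a'}{\beta-\alpha},\qquad w(\lambda)=a'+(\lambda-\alpha)d .$$
Then $d=c(b-a)/\kappa$ with $0<c\le1$.

The set $S_\beta$ has $a'$ as an interior point and $b'$ as an extreme point. So there is a unit vector $p_\beta$ with $b'\in F(p_\beta,\beta)$. Let $p(\cdot)$ be given by Lemma 3.3. Since $\|p'\|\le2LR$, we have $1/2\le\|p(\lambda)\|\le3/2$ on $[\alpha,\beta]$. Consider
$$G(\lambda)=\sigma(p(\lambda),\lambda)-\langle p(\lambda),w(\lambda)\rangle .$$
We have $G(\beta)=0\le G(\alpha)$. As $\sigma$ is $R$-Lipschitz in $p$ and non-decreasing in $\lambda$, adding a suitable linear function makes $G$ non-decreasing. Hence $G$ is differentiable almost everywhere, and
$$\int_\alpha^\beta G'(\lambda)\,d\lambda\le G(\beta)-G(\alpha)\le0 .$$
We can therefore choose $\bar\lambda\in(\alpha,\beta)$ at which $p$ and $G$ are differentiable, (3.4) holds and $G'(\bar\lambda)\le0$.

Put $\bar p=p(\bar\lambda)$ and $\bar x=w(\bar\lambda)+p'(\bar\lambda)/L\in F(\bar p,\bar\lambda)$. The function
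$$\Delta(\lambda)=\sigma(p(\lambda),\lambda)-\langle p(\lambda),\bar x\rangle=G(\lambda)-\langle p(\lambda),\bar x-w(\lambda)\rangle$$
vanishes at $\bar\lambda$ and is nonnegative for $\lambda>\bar\lambda$. Its derivative $v=\Delta'(\bar\lambda)$ is thus nonnegative, and
$$v+L\|\bar x-w(\bar\lambda)\|^2=G'(\bar\lambda)+\langle\bar p,d\rangle\le\langle\bar p,d\rangle .\tag{3.5}$$
Since $\langle\bar p,d\rangle<L\varepsilon^2$, we obtain $\bar x\in W$.

For small $t>0$, the point $\bar x+t\bar p/(M\|\bar p\|)$ now belongs to $S_{\bar\lambda+t}$. Using it to bound $\Delta(\bar\lambda+t)$ from below gives $v\ge\|\bar p\|/M>0$.

Also $F(\bar p,\bar\lambda)=\{\bar x\}$. Otherwise Lemma 2.3(i) would give a point of $F(\bar p,\bar\lambda)\cap W$ where $f<\bar\lambda$. Such a point is interior to $S_{\bar\lambda}$, which is impossible because $\bar p\ne0$.

By Proposition 2.4, $\bar x^*=\bar p/v\in\partial^Qf(\bar x)$. By (3.5), $\langle\bar x^*,d\rangle\ge1$, so $\langle\bar x^*,b-a\rangle\ge\kappa/c\ge\kappa$. The last assertion follows because $f$ is constant on no nondegenerate segment. □

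The next example shows that (2.4) cannot be omitted from Theorem 3.1(i), and that "Lipschitz" cannot be replaced by "continuous" in Theorem 3.4.

**Proposition 3.5.** *On a closed ball of $\ell^2$ there is a uniformly continuous strictly quasiconvex function whose Q-subdifferential is empty on a nonempty open set.*

**Proof.** By Shapiro [14] and Kahane [8] (see also [4]), there is a nonzero positive singular measure on the circle with a continuous primitive $g_0:\mathbb R\to\mathbb R$ that satisfies
$$g_0(\tau+\delta)+g_0(\tau-\delta)-2g_0(\tau)=o(\delta)\quad\text{uniformly in }\tau.\tag{3.6}$$
Let $(r_k)$ enumerate the rationals and put $g(\tau)=\sum_k2^{-k}(g_0(\tau+r_k)-g_0(r_k))$. This function is continuous, strictly increasing and satisfies (3.6). Moreover $g'=0$ outside a null set $Z$.

We use the classical construction of a Lipschitz map that is not differentiable on a given null set. Choose open sets $O_1\supset O_2\supset\dots\supset Z$ such that $|O_1|\le1$ and $|O_{n+1}\cap J|\le2^{-n}|J|$ for every component $J$ of $O_n$. Let $Y$ be a Hilbert space with an orthonormal basis $(e_{n,J})$ indexed by these pairs $(n,J)$. Let $u=e_{n,J}$ on $J\setminus O_{n+1}$ and $u=0$ elsewhere, and put
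$$\gamma(\tau)=\int_0^\tau u(s)\,ds,\qquad q(y)=\sum_{n,J}2^{-n}|J|\,\langle y,e_{n,J}\rangle^2 .$$
The curve $\gamma$ is $1$-Lipschitz and $q$ is strictly convex. For $z=(y,s)\in Y\times\mathbb R\cong\ell^2$ set
$$h(z,\tau)=s+q(y)-\tau-\tfrac14\langle\gamma(\tau),y\rangle .$$

Let $C$ be the closed ball of radius $2$ about $0$. For $z\in C$, the difference quotients of $h(z,\cdot)$ lie in $[-3/2,-1/2]$. Hence $h(z,\cdot)$ has a unique zero $T(z)$, and $T$ is bounded and Lipschitz on $C$. If $h(\cdot,\tau)\le0$ at two distinct points, then $h(\cdot,\tau)<0$ between them. So $T$ is strictly quasiconvex, and $f=g\circ T$ is strictly quasiconvex and uniformly continuous on $C$.

Suppose that $z^*\in\partial^Qf(z_0)$, where $z_0=(y_0,s_0)$ and $\|z_0\|<1/2$. Put $\tau_0=T(z_0)$. Since $z_0$ is not a minimizer, $z^*\ne0$. Hence $\tau_0\in Z$, for otherwise $f$ would have Fréchet derivative $0$ at $z_0$. By (2.2), $z^*$ is normal to $S_{f(z_0)}$ at $z_0$. Thus $z^*=\mu p$ with $\mu>0$ and $p=\nabla_zh(z_0,\tau_0)$.

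Let $J_n$ be the component of $O_n$ containing $\tau_0$, and let $\tau_0+\delta_n$ be an endpoint of $J_n$ farthest from $\tau_0$. Put $e_n=(\operatorname{sign}\delta_n)e_{n,J_n}$. Then $\delta_n\to0$, $e_n\rightharpoonup0$ and, since $|\delta_n|\ge|J_n|/2$,
$$\langle\gamma(\tau_0+\delta_n)-\gamma(\tau_0),e_n\rangle=|\delta_n|+o(\delta_n),\qquad q(e_n)=o(\delta_n).$$

Let $z(e,\delta)$ be the point with first component $y_0+e$ at which $h(\cdot,\tau_0+\delta)$ vanishes. Expanding the quadratic function $h(\cdot,\tau_0)$ about $z_0$ gives
$$\langle p,z(e,\delta)-z_0\rangle=\delta+\tfrac14\langle\gamma(\tau_0+\delta)-\gamma(\tau_0),\,y_0+e\rangle-q(e).$$
For the points $z(e_n,\delta_n)$ and $z(0,-\delta_n)$, this quantity is $O(\delta_n)$. As $p$ has last component $1$ and $e_n\rightharpoonup0$, their last components tend to $s_0$. So both points lie in $C$ for large $n$. Adding the inequalities (2.1) at these two points, we get
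$$g(\tau_0+\delta_n)+g(\tau_0-\delta_n)-2g(\tau_0)\ge\tfrac{\mu}{4}(1-2\|y_0\|)\,|\delta_n|+o(\delta_n).$$
This contradicts (3.6) for $g$. □

**Remark 3.6.** Semistrict quasiconvexity is not enough in Theorems 3.1 and 3.4. Let $f(x_1,x_2)=x_2/x_1$ on $[1,2]^2$. At an interior point $x_0=(u,\lambda u)$, the only possible Q-subgradient is $x^*=(-\lambda,1)/u$. For a fixed $u'$ slightly larger than $u$, the points $x_t=(u',(\lambda+t)u')\in S_{\lambda+t}$ satisfy $\langle x^*,x_t-x_0\rangle=tu'/u$. So (2.2) fails.

We do not know whether Theorem 3.4 holds in every reflexive space.

## 4. Quasiconvexity and dense Q-subdifferentiability

In this section $C$ is a nonempty convex subset of a normed space, and all closures and interiors are relative to $C$. Recall that $C$ is *stable* if the midpoint map $C\times C\to C$ is open (see [11]). We need a weaker property.

**Definition 4.1.** The set $C$ is *almost stable* if the closure of $\frac12(U+V)$ has nonempty interior for all nonempty relatively open sets $U,V\subset C$.

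Every convex set with an interior point in its affine hull is almost stable. So is the positive cone of any normed lattice: if $w\ge0$ is close to $(u+v)/2$, then $u'=u\wedge2w$ and $v'=2w-u'$ are positive and close to $u$ and $v$.

The ellipsoid $C=\{x\in\ell^2:\sum n^2x_n^2\le1\}$ is not almost stable. If $U$ and $V$ are at positive distance, then $\frac12(U+V)\subset cC$ for some $c<1$, and $cC$ is nowhere dense in $C$.

For $f:C\to\mathbb R$, we replace solidity of the sublevel sets by the condition
$$\{x\in C:f(x)<\lambda\}\subset\operatorname{cl}\operatorname{int}\operatorname{cl}\operatorname{co}S_\lambda\qquad\forall\lambda\in\mathbb R.\tag{4.1}$$
It holds whenever $f$ is upper semicontinuous on $C$. It also holds if $S_\lambda$ is solid for all $\lambda>\inf f$, and in that case $C$ is almost stable. The next result therefore contains the criterion of [10, Theorem 3.8] for solid sublevel sets.

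**Theorem 4.2.** *The following statements are equivalent:*

(i) *$C$ is almost stable.*

(ii) *Every l.s.c. function $f:C\to\mathbb R$ that satisfies (4.1) and is Q-subdifferentiable on a dense subset of $C$ is quasiconvex.*

**Proof.** (i) ⇒ (ii). Fix $\lambda$ and put $K=\operatorname{cl}\operatorname{co}S_\lambda$ and $A=\operatorname{cl}\operatorname{int}K$. If $x\notin S_\lambda$ and $x^*\in\partial^Qf(x)$, then (2.2) gives $\sigma(x^*,\lambda)<\langle x^*,x\rangle$, so $x\notin K$. By density, the open set $(\operatorname{int}K)\setminus S_\lambda$ is empty. Hence
$$\{f<\lambda\}\subset A\subset S_\lambda .\tag{4.2}$$

Let $u,v\in A$, and let $U,V$ be the intersections of $\operatorname{int}K$ with the open $\rho$-balls about $u$ and $v$. The closure of $\frac12(U+V)$ lies in $K$ and has an interior point, which is within $\rho$ of $(u+v)/2$. Letting $\rho\to0$ gives $(u+v)/2\in A$. As $A$ is closed, it is convex. Since (4.2) holds for every $\lambda$, $f$ is quasiconvex.

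(ii) ⇒ (i). Suppose that $\frac12(U+V)$ is nowhere dense for some nonempty open $U,V$. Then $C$ is not a singleton, and we can pick distinct $u\in U$ and $v\in V$. Put $z=(u+v)/2$. Let $U_\rho,V_\rho$ be the open $\rho$-balls of $C$ about $u,v$, and put
$$K=\operatorname{cl}\operatorname{co}(U_\rho\cup V_\rho),\qquad A=\operatorname{cl}\operatorname{int}K .$$

Consider $y=(1-t)u'+tv'$ with $u'\in U_\rho$, $v'\in V_\rho$, $t\in[0,1]$ and $\|y-z\|<\rho$. Then $|t-\frac12|\,\|v-u\|<2\rho$. So $y$ is the midpoint of two points of $[u',v']$ lying within $O(\rho)$ of $u$ and $v$, respectively. For small $\rho$, all such $y$ therefore belong to $\frac12(U+V)$. It follows that $z\notin A$, whereas $u,v\in A$.

Define $f=0$ on $A$ and $f=1+\operatorname{dist}(\cdot,K)$ on $C\setminus A$. This function is l.s.c. on $C$ and is not quasiconvex. It satisfies (4.1), because each set $\{f<\lambda\}$ is either open or equal to $A$.

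On $A$ we have $0\in\partial^Qf$. Let $x\in C\setminus K$, put $\delta=\operatorname{dist}(x,K)>0$, and let $x^*$ be a subgradient at $x$ of the continuous convex function $\operatorname{dist}(\cdot,K)$ on $X$. Then $\langle x^*,y-x\rangle\le-\delta$ for $y\in A$. So (2.1) holds at $x$ with $\varphi(t)=t$ for $t>-\delta$ and $\varphi(t)=-\infty$ otherwise. Thus $\partial^Qf$ is nonempty on the dense set $A\cup(C\setminus K)$, and (ii) fails. □

Combining this with Section 3, we obtain a converse of [10, Theorem 3.8].

**Corollary 4.3.** *Let $C$ be almost stable. Let $f:C\to\mathbb R$ satisfy (4.1) and be constant on no nondegenerate segment. Assume one of the following:*

(a) *$f$ satisfies (K) at every point of $C$.*

(b) *$X$ is a Hilbert space, the sublevel sets of $f$ are bounded and closed in $X$, and $f$ is locally Lipschitz on a dense subset of $C$ that is open in $X$.*

*Then $f$ is quasiconvex if and only if $\partial^Qf$ is nonempty on a dense subset of $C$.*

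**Proof.** In both cases $f$ is l.s.c. on $C$, so sufficiency follows from Theorem 4.2.

Conversely, let $f$ be quasiconvex and let $z$ lie strictly between two points $x,y\in C$. Since $f$ is constant on neither $[x,z]$ nor $[z,y]$, each of these segments contains a point where $f<\max\{f(x),f(y)\}$. By quasiconvexity the same inequality holds at $z$. So $f$ is strictly quasiconvex, and Theorem 3.1(i) or Theorem 3.4 applies. □

## References

[1] J. M. Borwein, A. S. Lewis: Strong rotundity and optimization, SIAM Journal on Optimization 4 (1994) 146–158.

[2] H. Brezis: Opérateurs Maximaux Monotones et Semi-groupes de Contractions dans les Espaces de Hilbert, North-Holland, Amsterdam, 1973.

[3] A. Brøndsted, R. T. Rockafellar: On the subdifferentiability of convex functions, Proceedings of the American Mathematical Society 16 (1965) 605–611.

[4] A. Cantón: Singular measures and the little Bloch space, Publicacions Matemàtiques 42 (1998) 211–222.

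[5] J. P. Crouzeix: Duality between direct and indirect utility functions: differentiability properties, Journal of Mathematical Economics 12 (1983) 149–165.

[6] A. Daniilidis, N. Hadjisavvas, J. E. Martínez-Legaz: An appropriate subdifferential for quasiconvex functions, SIAM Journal on Optimization 12 (2001) 407–420.

[7] H. J. Greenberg, W. P. Pierskalla: Quasi-conjugate functions and surrogate duality, Cahiers du Centre d'Études de Recherche Opérationnelle 15 (1973) 437–448.

[8] J.-P. Kahane: Trois notes sur les ensembles parfaits linéaires, L'Enseignement Mathématique 15 (1969) 185–192.

[9] B.-L. Lin, P.-K. Lin, S. L. Troyanski: Characterizations of denting points, Proceedings of the American Mathematical Society 102 (1988) 526–528.

[10] J. E. Martínez-Legaz, P. H. Sach: A new subdifferential in quasiconvex analysis, Journal of Convex Analysis 6 (1999) 1–11.

[11] S. Papadopoulou: On the geometry of stable compact convex sets, Mathematische Annalen 229 (1977) 193–200.

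[12] D. Preiss: Differentiability of Lipschitz functions on Banach spaces, Journal of Functional Analysis 91 (1990) 312–345.

[13] P. J. Rabier: Differentiability of quasiconvex functions on separable Banach spaces, Israel Journal of Mathematics 207 (2015) 11–51.

[14] H. S. Shapiro: Monotonic singular functions of high smoothness, Michigan Mathematical Journal 15 (1968) 265–275.

[15] D. Zagrodny: Approximate mean value theorem for upper subderivatives, Nonlinear Analysis 12 (1988) 1413–1428.
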